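\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{Individually Secure Coding of Non-Uniform Information against Adaptive Superposition Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tarnopolsky and Cohen showed how to send $\ell$ independent non-uniform messages over $\ell$ noiseless links so that an eavesdropper who reads $w$ links learns almost nothing about any set of slightly fewer than $\ell-w$ messages. Linear mixing later raised this number to $\ell-w$. Both results assume that the links are read classically. We prove that the threshold $\ell-w$ remains achievable when an unbounded quantum eavesdropper makes $w$ \emph{adaptive queries to the links in superposition}. For $n$-symbol messages from a known memoryless source of entropy $H$, our explicit code uses private randomness but no shared seed. It has error and leakage at most $2^{-\lambda}$ and sends $nH+o(n)$ bits per link whenever $\lambda+\log\ell=o(n)$. Under the same condition, a second explicit code has this rate against superposition queries to arbitrary binary linear functions of the transmission, provided that the answers total at most $w$ links and the addresses total $o(n)$ qubits. For fixed $\ell$, the restriction on the addresses is necessary. Finally, for fixed $\ell$ and superposition queries to packets of a fixed size, we determine the optimal rate and attain it with a public random matrix.
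\end{abstract}

\section{Introduction}
We study how Alice can send non-uniform messages to Bob over a multipath network, at the rate of optimal compression, when the eavesdropper's access to the network is itself quantum. As is usual for hybrid cryptosystems \cite{HUNCC,TC24}, there are two adversaries: 1) IT-Eve, whose computation is unlimited and whose access is limited, and 2) Crypto-Eve, who sees the whole transmission but runs in polynomial time. Alice and Bob are classical. Eve, however, may place the address of a link in superposition, keep the answer in quantum memory, and let later queries depend on it.

Ozarow and Wyner \cite{OW} protected a message against an Eve who chooses which symbols to read, at the price of one random symbol for each symbol read. Individual security (IS) avoids this price by letting the messages protect one another \cite{CH,SK}. Non-uniform messages were treated by Matsumoto and Hayashi \cite{MH} through random linear precoding, and by Chou et al.\ \cite{Chou} through seeded compression.

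Tarnopolsky and Cohen \cite{TC24} brought non-uniform messages into the hybrid cryptosystem of \cite{HUNCC}. Their Theorem~1 protects any $\ell-w-\lceil t\log\ell\rceil$ messages against an Eve who reads $w$ fixed links, with leakage at most $\tilde n\ell^{-t/2}+2(2\tilde n\ell2^{-n^\beta})^{1/2}$. Here $\tilde n$ is the compressed length, $t\ge1$ and $\beta<1/2$. The theorem needs a secret shared seed, and it needs $\ell$ to lie between $\omega(\tilde n^{2/t})$ and $o(2^{n^\beta}/\tilde n)$. Their extended paper \cite{TC25} reaches $\ell-w$ messages by linear mixing and gives a converse. Eavesdroppers who move their taps, or ask for parities adaptively, appear in \cite{SMU,Lin1,Lin2}. In all these works the access is classical.

Superposition attacks on secret sharing were introduced by Damg{\aa}rd et al.\ \cite{DFNS}, who showed that they halve the threshold for perfect secrecy. The standard defence against $w$ quantum queries is accordingly $2w$-wise independence \cite{Zh}. At full rate it protects $\ell-2w$ messages, and none once $w\ge\ell/2$. Remark~\ref{rm:attack} describes attacks on the mixing stages of \cite{TC24,TC25}.

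In this paper we show that a negligible leakage recovers the whole factor of two. First, we give an explicit code that protects any $\ell-w$ messages against $w$ adaptive superposition queries, for all $1\le w<\ell$. This strengthens \cite[Theorem~1]{TC24} and its linear version in \cite{TC25}. Second, we obtain the same threshold for superposition queries to arbitrary linear functions, with no asymptotic rate loss when $\lambda+\log\ell$ and the total address length are $o(n)$. Third, we carry the first result over to Crypto-Eve. Finally, we find the optimal rate for fixed $\ell$ and packets of fixed size, where superposition access does have a cost.

Several tools are borrowed. Lemmas~\ref{lem:state} and~\ref{lem:list} use the polynomial method \cite{Beals} in a matrix form close to that of Ambainis et al.\ \cite{ABSW}, who treated random Boolean functions. Small-bias masks come from \cite{AGHP,DS}. Approximate quantum error correction has an analogous gain of two \cite{CGS}, and Leung and Smith \cite{LS} combine short lists with small bias in that setting. The source code is interval homophonic coding \cite{HH}. Lemma~\ref{lem:guv} adapts the Reed--Solomon condenser of \cite{GUV}, and unions of subspaces were used against classical parity queries in \cite{CGSh}.

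\section{System Model}
Alice holds independent messages $V_1,\dots,V_\ell$. Each consists of $n$ independent symbols with a known law $p_V$ of full support on a finite alphabet, and $H=H(V)>0$. Using private coins, she sends $X=(X_1,\dots,X_\ell)$ over $\ell$ noiseless links, where $X_i\in\F_2^m$. We put $N=\ell m$ and call $n/m$ the rate. Bob decodes from $X$ alone, and an error occurs if any message is wrong. The code is public.

Logarithms are binary, and constants in $O(\cdot)$ depend only on $p_V$. A code is \emph{explicit} if, for rational $p_V$, it can be constructed deterministically, encoded and decoded in time polynomial in its parameters.

\subsection{Security against IT-Eve}
A \emph{menu} is a list of $\F_2$-linear maps $A_1,\dots,A_d:\F_2^N\to\F_2^\mu$. A query to it applies the unitary
\[
O_X\ket{i,y}=\ket{i,y+A_iX}.
\]
Its \emph{answer length} is $\mu$ and its \emph{address length} is $\log d$. A strategy is a finite sequence of queries, separated by arbitrary quantum operations and measurements on Eve's memory. Each menu may depend on earlier outcomes. We consider three versions of IT-Eve.
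\begin{enumerate}
\item The \emph{link Eve} makes $w$ queries to the menu $A_iX=X_i$.
\item The \emph{$J$-linear Eve} uses any menus. On every run, her answer lengths sum to at most $wm$ and her address lengths to at most $J$.
\item The \emph{$(\mu,\theta)$-packet Eve} sees $X$ divided into $P=N/\mu$ packets of $\mu$ bits, where $\mu\mid m$. She makes $\lfloor\theta P\rfloor$ queries to the menu of all packets.
\end{enumerate}

\begin{definition}\label{def:is}
Let $\rho$ be Eve's final state, and let $\rho_v$ be that state conditioned on $V_\cK=v$. A code is $k$-IS with leakage $\epsilon_s$ if $\|\rho_v-\rho\|_1\le\epsilon_s$ for every permitted strategy, every set $\cK$ of at most $k$ messages, and every $v$.
\end{definition}

Reading $w$ fixed links is a permitted strategy of the first two Eves. For this strategy, the trace norm is the variational distance in \cite[Definition~1]{TC24}.

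\subsection{Security against Crypto-Eve}
Here Alice encrypts $c$ of the links, as one plaintext, with a public-key scheme $Crypt$.

\begin{definition}\label{def:cca}
Crypto-Eve runs in quantum polynomial time. She receives the public key, makes classical decryption queries, and names a set $\cK$ of $k\le c$ messages and two values $v^0,v^1$. Alice sets $V_\cK=v^j$ and draws the other messages from the source. Eve receives the ciphertext and the $\ell-c$ unencrypted links. She may also make $c-k$ superposition link queries to the unencrypted word $X$. Her advantage is the absolute difference between her probabilities of outputting $1$ when $j=0$ and when $j=1$.
\end{definition}

\section{Masked Mixing of Non-Uniform Messages}\label{sec:main}
This section describes the code against the link Eve and states the results. Fix $1\le w<\ell$ and an integer $\lambda\ge1$, and put
\[
k=\ell-w,\qquad \Lambda=\lambda+\log(\ell n),\qquad \nu=\lceil\log2\ell\rceil .
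\]

\underline{\textit{Source coding scheme}}: Each $V_i$ is compressed separately into $M_i\in\F_2^a$, using $O(\sqrt{n\Lambda}+\Lambda)$ private bits. The length $a$ is a positive multiple of $\nu$, and
\begin{equation}\label{eq:a}
a\le nH+O(\sqrt{n\Lambda}+\Lambda).
\end{equation}
Each $M_i$ is within $2^{-\lambda-3}/\ell$ of uniform in $L_1$ distance, and $V_i$ is recovered from it except with probability $2^{-\lambda-4}/\ell$. Appendix~\ref{app:src} gives the construction.

\underline{\textit{Mask}}: For independent uniform $\alpha,\beta\in\F_{2^b}$ and $r\ge2$, let
\begin{equation}\label{eq:mask}
G=(\beta,\alpha,\alpha\beta,\alpha\beta^2,\dots,\alpha\beta^{r-2})\in\F_{2^b}^{\,r}.
\end{equation}
We read $G$ as a bit string and truncate it as needed. Binary fields can be constructed deterministically in polynomial time \cite{Shoup}.

\underline{\textit{IS channel coding scheme}}: Set
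\[
b=\lambda+6+\Big\lceil\log\Big(\ell a\binom{\ell}{w}\Big)\Big\rceil .
\]
Let $a'$ be the least multiple of $\nu$ with $ka'\ge2b$, and let $m=a+a'$. Row $i$ of the matrix $Y\in\F_2^{\ell\times m}$ is $M_i$ followed by $a'$ bits. These bits are zero for $i\le k$, and fresh and uniform for $i>k$. Order the $N$ positions so that $2b$ of the zero positions come first, and write an $N$-bit mask $G$ in this order.

Let $\Gamma$ be an $\ell\times\ell$ Cauchy matrix over $\F_{2^\nu}$, so that all its square submatrices are invertible. Viewing each row as $m/\nu$ field symbols, Alice sends the rows of
\begin{equation}\label{eq:enc}
X=\Gamma(Y+G).
\end{equation}

\underline{\textit{Decoding at Bob}}: The first $2b$ positions of $\Gamma^{-1}X$ contain $\beta$ and $\alpha$. Bob rebuilds $G$, subtracts it, and applies the source decoder to each $M_i$.

\begin{theorem}\label{th:link}
For all $n,\lambda\ge1$ and $1\le w<\ell$, the code above is explicit, has error probability at most $2^{-\lambda}$, and is $(\ell-w)$-IS against the link Eve with leakage $2^{-\lambda}$. It uses no shared seed and $O(\sqrt{n\Lambda}+\Lambda)$ private bits per message, and
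\[
m\le nH+O(\sqrt{n\Lambda}+\Lambda).
\]
\end{theorem}

The proof is in Section~\ref{sec:link}. When $\Lambda=o(n)$, the rate tends to $1/H$, which is optimal even without Eve. For fixed $\ell$, no code of this rate protects more than $\ell-w$ messages, even classically \cite{TC25}. The choice $\lambda=\lceil n^\beta\rceil$, with the exponent $\beta$ of \cite{TC24}, covers the whole range of $\ell$ in that paper, with smaller bounds on error and leakage.

\begin{remark}\label{rm:attack}
One query computes any parity of two links exactly, by Deutsch's algorithm \cite{CEMM}. Suppose that $X$ is an invertible linear image of $\ell$ compressed messages of $m$ bits each, and let $|\cK|=\ell-w$. The parities of $M_\cK$ and the parities of $w+1$ given links form spaces that meet in dimension at least $m$. Hence $\lceil(w+1)/2\rceil$ queries reveal a nonzero parity of $M_\cK$. If a seed pads fewer than $m$ bits of $M_\cK$, this parity can be chosen to avoid them.

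A code that Bob decodes one binary column at a time, as in \cite{TC24}, is also exposed. For large $\ell$, $\ell/2+\sqrt\ell$ queries recover a column with probability above $0.95$ \cite{vD}.

Finally, the leakage in Theorem~\ref{th:link} cannot be zero. Zero leakage would make every parity of $\min\{2w,\ell\}$ links independent of $V_\cK$. By Fourier inversion, these links would then be jointly independent of $V_\cK$, as in \cite{DFNS}.
\end{remark}

In a coded network, Eve can reach linear combinations of the links, with coefficients that may vary in time and be unknown to Alice. The next theorem covers all such observations at once.

\begin{theorem}\label{th:lin}
For all $n,\lambda\ge1$, $1\le w<\ell$ and integers $J\ge0$, there is an explicit code without a shared seed that has error probability at most $2^{-\lambda}$, is $(\ell-w)$-IS against the $J$-linear Eve with leakage $2^{-\lambda}$, and satisfies
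\[
m\le nH+O\big(\sqrt{n(\Lambda+J)}+\Lambda+J\big).
\]
Conversely, for fixed $\ell,w$, every sequence of $(\ell-w)$-IS codes with vanishing error and leakage against this Eve has $m\ge nH+J/(\ell-w)-o(n)$.
\end{theorem}

Thus, for fixed $\ell$, the rate $1/H$ is attainable if and only if $J=o(n)$. The code and the proof are in Section~\ref{sec:lin}. A standard hybrid argument, given in Section~\ref{sec:crypto}, extends Theorem~\ref{th:link} to Crypto-Eve.

\begin{theorem}\label{th:crypto}
Use the code of Theorem~\ref{th:link}, with $p_V$ rational and $n,\ell,\lambda$ polynomial in the security parameter, and let $k=\ell-w\le c\le\ell$. If $Crypt$ is IND-CCA1 secure against quantum polynomial-time adversaries, then the advantage in Definition~\ref{def:cca} is at most $2^{-\lambda}$ plus a negligible term.
\end{theorem}

For packets of fixed size, Eve's addresses are no longer short. With $h_2$ the binary entropy function, define
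\[
C_\mu(\theta)=1-\frac{h_2(\theta)+\theta\log(2^\mu-1)}{\mu}.
\]

\begin{theorem}\label{th:rate}
Fix $\ell$, any $1\le k\le\ell$, $\mu\ge1$ and $0<\theta<1-2^{-\mu}$. Among $k$-IS codes against the $(\mu,\theta)$-packet Eve whose error and leakage vanish as $n\to\infty$, the supremum of the asymptotic rates is
\[
R^*=\frac1H\min\Big\{1,\frac{\ell}{k}\,C_\mu(\theta)\Big\}.
\]
Every smaller rate is attained by a code of the form \eqref{eq:enc}, with a binary matrix $\Gamma$ that is drawn at random once and made public. For $\theta\ge1-2^{-\mu}$, no positive rate is attainable.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The quantity $C_\mu(\theta)$ replaces the classical secrecy capacity $1-\theta$ of \cite{OW}. It equals $1-h_2(\theta)$ for single bits and tends to $1-\theta$ as $\mu$ grows.

\section{Masked Mixing against IT-Eve\\(Proof of Theorem~\ref{th:link})}\label{sec:link}
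Write $\chi_e(x)=(-1)^{e\cdot x}$, and let $U$ be uniform on $\F_2^N$. For $\cE\subseteq\F_2^N$, call a random word $X$ \emph{$(\cE,\epsilon)$-spread} if
\begin{equation}\label{eq:spread}
\E|p(X)|^2\ge(1-\epsilon)\,\E|p(U)|^2
\end{equation}
for every complex linear combination $p$ of $\{\chi_e:e\in\cE\}$.

A \emph{branch} $\tau$ of a strategy is a choice of one Kraus operator for each of Eve's operations. It determines her menus. Let $\cE_\tau$ be the set of sums $\sum_je_j$, where $e_j$ lies in the row space of some map in the $j$-th menu. Then $\cE_\tau$ is contained in:
\begin{itemize}
\item the vectors supported on at most $w$ links, for the link Eve;
\item a union of at most $2^J$ subspaces of dimension at most $wm$, for the $J$-linear Eve;
\item the vectors with at most $\theta P$ nonzero packets, for the packet Eve.
\end{itemize}
Let $\rho(X)$ denote Eve's final state, averaged over $X$.

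\begin{lemma}\label{lem:state}
If $X$ is $(\cE_\tau,\epsilon)$-spread for every branch $\tau$, then $\|\rho(X)-\rho(U)\|_1\le2\epsilon$.
\end{lemma}
\begin{proof}
For a fixed word $x$, the final state is $\sum_\tau\ket{\psi_\tau(x)}\bra{\psi_\tau(x)}$. Here $\ket{\psi_\tau(x)}$ is obtained from a fixed vector by alternating Kraus operators, which do not depend on $x$, with queries. In the Hadamard basis of the answer register, $O_x$ is diagonal with entries $\chi_{A_i^{\mathsf T}y}(x)$. Therefore, for every vector $\phi$, the function $p(x)=\langle\phi|\psi_\tau(x)\rangle$ is a combination of characters indexed by $\cE_\tau$.

Apply \eqref{eq:spread} and sum over $\tau$. This shows that $\Delta=\rho(X)-(1-\epsilon)\rho(U)$ is positive semidefinite. Its trace is $\epsilon$, so $\|\rho(X)-\rho(U)\|_1\le\|\Delta\|_1+\epsilon=2\epsilon$.
\end{proof}

\begin{lemma}\label{lem:list}
Let $X=X'+G'$, where $X'$ is uniform on a coset of a subspace $C$ and $G'$ is independent of $X'$. Suppose that $|\E\chi_e(G')|\le\eta$ for every nonzero $e\in C^\perp$, and that each coset of $C^\perp$ contains at most $L$ elements of $\cE$. Then $X$ is $(\cE,L\eta)$-spread.
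\end{lemma}
\begin{proof}
For $p=\sum_{e\in\cE}c_e\chi_e$, we have $\E|p(U)|^2=\sum_e|c_e|^2$ and
\[
\E|p(X)|^2=\sum_{e,e'\in\cE}c_e\overline{c_{e'}}\,\E\chi_{e+e'}(X).
\]
The real symmetric matrix $(\E\chi_{e+e'}(X))$ has unit diagonal. An entry vanishes unless $e+e'\in C^\perp$. So each row has fewer than $L$ nonzero off-diagonal entries, each of modulus at most $\eta$. By Gershgorin's theorem, every eigenvalue is at least $1-L\eta$.
\end{proof}

The mask \eqref{eq:mask} satisfies
\begin{equation}\label{eq:bias}
|\E\chi_e(G)|\le r2^{-b}\qquad(e\ne0).
\end{equation}
Indeed, $e\cdot G=\mathrm{Tr}(c_0\beta+\alpha q(\beta))$, where $\deg q<r$ and $(c_0,q)\ne(0,0)$. If $q\ne0$, the average over $\alpha$ vanishes unless $\beta$ is a root of $q$. If $q=0$, the average over $\beta$ vanishes. The bound \eqref{eq:bias} is preserved by truncation and by invertible linear maps.

\underline{\textit{Reduction to uniform messages}}: In an \emph{ideal experiment}, we fix a set $\cK$ of size $k$ and an arbitrary value of $M_\cK$, and we take the other $M_i$ to be independent and uniform. We claim that the leakage is at most $2^{-\lambda}$ if, in every ideal experiment and for every branch,
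\begin{equation}\label{eq:goal}
X\text{ is }(\cE_\tau,2^{-\lambda-4})\text{-spread}.
\end{equation}
Given $V_\cK=v$ and $M_\cK$, the other compressed messages keep their original joint law, which is within $2^{-\lambda-3}$ of uniform. Lemma~\ref{lem:state} and contraction of the trace norm then give $\|\rho_v-\rho(U)\|_1\le2^{-\lambda-2}$. By averaging, the same bound holds for smaller sets $\cK$ and for $\rho$. The triangle inequality proves the claim. This reduction applies to all three of our channel codes.

\underline{\textit{Verification for \eqref{eq:enc}}}: In an ideal experiment, each column of $Y$ over $\F_{2^\nu}$ has exactly $w$ uniform entries. All these entries are independent, and the remaining ones are fixed. Thus $\Gamma Y$ is uniform on a coset of a subspace $C$.

Every $w\times w$ submatrix of $\Gamma$ is invertible, so $C$ projects onto any $w$ links. Consequently, no nonzero element of $C^\perp$ is supported on $w$ links. A coset of $C^\perp$ therefore contains at most one vector supported on each set of $w$ links, and we may take $L=\binom{\ell}{w}$.

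Since $a'\le2b+a$, the mask has $r=\lceil N/b\rceil\le4\ell a$ symbols. Lemma~\ref{lem:list}, with $G'=\Gamma G$, gives \eqref{eq:goal} because
\[
L\eta\le\binom{\ell}{w}\,4\ell a\,2^{-b}\le2^{-\lambda-4}.
\]

Only the source decoder can fail, so the error probability is at most $2^{-\lambda-4}$. Finally, $\log\binom{\ell}{w}\le k\log\ell$ gives $a'\le2b/k+\nu=O(\Lambda)$. The channel code uses $wa'+2b\le\ell a'$ random bits. Together with \eqref{eq:a}, this proves Theorem~\ref{th:link}. \qed

\section{A Hidden Point against Linear IT-Eve\\(Proof of Theorem~\ref{th:lin})}\label{sec:lin}
A linear Eve can ask directly for the mask seed in \eqref{eq:enc}. We therefore let the mixing depend on a random field element $s$, which Bob finds as the common root of two polynomials. Keep $k$, $a$ and $\Gamma$ from Section~\ref{sec:main}, and now set
\begin{align*}
\kappa&=J+\lambda+2\lceil\log(8\ell^2a)\rceil+7,\\
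b&=\lceil\sqrt{ka\kappa}\,\rceil+6\kappa,\qquad t=\lceil ka/b\rceil+4,\\
m&=\lceil(t+2)b/k\rceil,\qquad h=\ell m-(t+2)b .
\end{align*}
Also put $r=\ell(t+2)$, $Q=2^b$ and $\F=\F_Q$. These choices give
\begin{equation}\label{eq:par}
h\ge wm\ge wa,\qquad t\kappa\le b-\kappa,\qquad r\le8\ell^2a .
\end{equation}
They also give $m\le a+7b/k+1$, which implies the stated bound on $m$.

Identify strings of $tb+h$ bits with polynomials in $\F[T]$, filling the coefficients from degree zero and padding with zeros. These polynomials form an $\F_2$-space $\cP$, and their degrees are below $r$. For $f\in\cP$, let $u(f)$ be the $h$ bits in degrees $t$ and higher.

Choose $\gamma\in\F^*$ of order at least $r$. Fewer than $r^2$ elements have smaller order, so testing $r^2$ elements finds one. Put $\Pi_S(T)=\prod_{j=0}^{t-1}(T-\gamma^jS)$. Appendix~\ref{app:guv} proves the following lemma.

\begin{lemma}\label{lem:guv}
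Let $A\subseteq\cP$ be an $\F_2$-subspace with $|A|\ge Q^t$. For all but a $4tr2^{-\kappa}$ fraction of $s\in\F^*$, the image of $A$ modulo $\Pi_s$ has at least $Q^t2^{-t\kappa}$ elements.
\end{lemma}

\underline{\textit{Encoding}}: Let $M$ be the matrix with rows $M_i$. Let $u\in\F_2^h$ consist of the first $w$ rows of $\Gamma M$, followed by fresh uniform bits. Write $M_1,\dots,M_k$, padded with zeros, into the coefficients of $T^4,\dots,T^{t-1}$ of a polynomial $y$ whose other coefficients are zero. Let $g$ be the polynomial whose coefficients, from degree zero, form a mask \eqref{eq:mask} of $t$ symbols.

Alice draws $s\in\F^*$ and $z_1,z_2\in\F$ uniformly and independently. She computes the unique $f\in\cP$ with $u(f)=u$ and
\[
f\bmod\Pi_s=y+g+s(z_1T^2+z_2T^3).
\]
She sends $X=(f,z_1,z_2)$, which has $\ell m$ bits.

\underline{\textit{Decoding}}: Let $R_j(S)$ be the coefficient of $T^j$ in $f\bmod\Pi_S$, with $S$ an indeterminate. Since $\Pi_S(T)$ is homogeneous in $(S,T)$ and monic in $T$, each $R_j$ is a polynomial of degree below $r$. Bob computes
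\[
B_1=R_2+R_1R_0+z_1S,\qquad B_2=R_3+R_1R_0^2+z_2S .
\]
Both vanish at $s$, because $R_0(s)=\beta$ and $R_1(s)=\alpha$.

Fix everything except $z_1,z_2$. These two symbols affect the $R_j$ only by adding the constants $sz_1$ to $R_2$ and $sz_2$ to $R_3$. Hence $B_i=(S+s)(D_i+z_i)$, where the $D_i$ do not depend on $z_1,z_2$ and $\deg D_1<2r$. At most one value of $z_1$ makes $D_1+z_1$ zero. For any other value, it has fewer than $2r$ roots in the algebraic closure, and each of them is a root of $D_2+z_2$ for at most one $z_2$.

Thus $\gcd(B_1,B_2)=S+s$ except with probability $2r/Q\le2^{-\lambda-1}$. Knowing $s$, Bob obtains $\beta$, $\alpha$ and $y$, and so $M_1,\dots,M_k$. He recovers the other $M_i$ from $u$ by inverting a submatrix of $\Gamma$. The total error probability is at most $2^{-\lambda}$.

\underline{\textit{Security}}: We verify \eqref{eq:goal}. In an ideal experiment, the first $w$ rows of $\Gamma M$ are an invertible affine function of the messages outside $\cK$. So $u$ is uniform, and $y=\Phi u+y_0$ for a fixed $\F_2$-linear map $\Phi$ into the polynomials of degree below $t$. Define
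\[
\Psi f=f+\Phi u(f),\qquad \Theta_sf=\Psi f\bmod\Pi_s ,
\]
and let $C_s=\ker\Theta_s$. The map $\Psi$ is a linear bijection of $\cP$ that does not depend on $s$. The map $\Theta_s$ is the identity on polynomials of degree below $t$.

Given $s,z_1,z_2$, the polynomial $f+g$ is independent of $g$ and uniform on the fibre of $\Theta_s$ over $y_0+s(z_1T^2+z_2T^3)$. This fibre is a coset of $C_s$. Every nonzero element of $C_s^\perp$ is a nonzero functional composed with $\Theta_s$, and $\Theta_sg=g$. By \eqref{eq:bias}, we may take $\eta=t/Q$ in Lemma~\ref{lem:list}.

Fix a branch $\tau$, a combination $p$ of characters indexed by $\cE_\tau$, and $z_1,z_2$. The frequencies of $p(\cdot,z_1,z_2)$ lie in a union of at most $2^J$ subspaces $W$ of the dual of $\cP$, each of dimension at most $wm\le h$. For each such $W$ we have $|W^\perp|\ge Q^t$ and
\[
|W\cap C_s^\perp|=\frac{|\cP|}{|W^\perp+C_s|}=\frac{Q^t}{|\Theta_sW^\perp|}.
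\]
Apply Lemma~\ref{lem:guv} to every $A=\Psi W^\perp$. Outside a $4tr2^{J-\kappa}$ fraction of the points $s$, all these intersections have size at most $2^{t\kappa}$. For such $s$, Lemma~\ref{lem:list} applies with $L=2^{J+t\kappa}$, and \eqref{eq:par} gives $L\eta\le t2^{J-\kappa}$.

The remaining points $s$ contribute a nonnegative amount to $\E|p(X)|^2$. Averaging over $s,z_1,z_2$ therefore gives \eqref{eq:spread} with
\[
\epsilon\le(4tr+t)2^{J-\kappa}\le5r^22^{J-\kappa}\le2^{-\lambda-4}.
\]

\underline{\textit{Converse}}: One query to the menu of all parities of $J$ given bits reveals those bits, by the Bernstein--Vazirani algorithm \cite{CEMM}. Eve can read $wm-1$ further bits with no address cost. Her view $Z$ then misses at most $\max\{0,km+1-J\}$ bits of $X$. By Fano's inequality,
\[
H(V_\cK|Z)\le\max\{0,km+1-J\}+o(n)
\]
for $|\cK|=k$. Vanishing leakage and \eqref{eq:af} give $H(V_\cK|Z)\ge knH-o(n)$. The claimed lower bound on $m$ follows. \qed

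\section{Encrypted Links against Crypto-Eve\\(Proof of Theorem~\ref{th:crypto})}\label{sec:crypto}
For each $j\in\{0,1\}$, replace the ciphertext by an encryption of $cm$ zeros. This changes Eve's output probability negligibly. Otherwise, an IND-CCA1 attacker could forward her decryption queries, generate $X$ itself, submit the $c$ links and the zero string as its two plaintexts, and answer her queries by implementing $O_X$.

In the two modified games, condition on the keys and on $(\cK,v^0,v^1)$. Eve's memory and the ciphertext are then independent of $X$ and $j$. She reads $\ell-c$ links and makes $c-k$ further queries, so she is a link Eve with $w$ queries. By Theorem~\ref{th:link}, her advantage is at most $\frac12\|\rho_{v^0}-\rho_{v^1}\|_1\le2^{-\lambda}$. \qed

\section{Conclusions and Future Work}
For independent memoryless messages and $\lambda+\log\ell=o(n)$, adaptive superposition access to $w$ links costs neither asymptotic rate nor protected messages. The same holds for arbitrary linear observations whose addresses total $o(n)$ qubits. For packets of fixed size, Theorem~\ref{th:rate} gives the exact cost.

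The matrix in Theorem~\ref{th:rate} is random, and we do not have a deterministic construction of it. We also leave open the optimal rate in Theorem~\ref{th:lin} when $J$ is proportional to $n$, and explicit codes for dependent messages.

\begin{thebibliography}{99}
\bibitem{HUNCC} A. Cohen, R. G. L. D'Oliveira, S. Salamatian, and M. M\'edard, ``Network coding-based post-quantum cryptography,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2021.
\bibitem{TC24} S. Tarnopolsky and A. Cohen, ``Coding-based hybrid post-quantum cryptosystem for non-uniform information,'' arXiv:2402.08407, 2024.
\bibitem{OW} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Labs Tech. J.}, 1984.
\bibitem{CH} A. Carleial and M. Hellman, ``A note on Wyner's wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, 1977.
\bibitem{SK} D. Silva and F. R. Kschischang, ``Universal weakly secure network coding,'' in \emph{Proc. ITW}, 2009.
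\bibitem{MH} R. Matsumoto and M. Hayashi, ``Universal secure multiplex network coding with dependent and non-uniform messages,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{Chou} R. A. Chou, B. N. Vellambi, M. R. Bloch, and J. Kliewer, ``Coding schemes for achieving strong secrecy at negligible cost,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{TC25} S. Tarnopolsky and A. Cohen, extended version of \cite{TC24}, arXiv:2503.05873, 2025.
\bibitem{SMU} E. Shioji, R. Matsumoto, and T. Uyematsu, ``Vulnerability of MRD-code-based universal secure network coding against stronger eavesdroppers,'' arXiv:1003.1787, 2010.
\bibitem{Lin1} F. Lin, M. Cheraghchi, V. Guruswami, R. Safavi-Naini, and H. Wang, ``Secret sharing with binary shares,'' in \emph{Proc. ITCS}, 2019.
\bibitem{Lin2} F. Lin, M. Cheraghchi, V. Guruswami, R. Safavi-Naini, and H. Wang, ``Leakage-resilient non-malleable secret sharing in non-compartmentalized models,'' arXiv:1902.06195, 2019.
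\bibitem{DFNS} I. Damg{\aa}rd, J. Funder, J. B. Nielsen, and L. Salvail, ``Superposition attacks on cryptographic protocols,'' in \emph{Proc. ICITS}, 2013.
\bibitem{Zh} M. Zhandry, ``Secure identity-based encryption in the quantum random oracle model,'' in \emph{Proc. CRYPTO}, 2012.
\bibitem{Beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM}, 2001.
\bibitem{ABSW} A. Ambainis, A. Ba\v{c}kurs, J. Smotrovs, and R. de Wolf, ``Optimal quantum query bounds for almost all Boolean functions,'' in \emph{Proc. STACS}, 2013.
\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad, and R. Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' \emph{Random Struct. Algorithms}, 1992.
\bibitem{DS} Y. Dodis and A. Smith, ``Entropic security and the encryption of high entropy messages,'' in \emph{Proc. TCC}, 2005.
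\bibitem{CGS} C. Cr\'epeau, D. Gottesman, and A. Smith, ``Approximate quantum error-correcting codes and secret sharing schemes,'' in \emph{Proc. EUROCRYPT}, 2005.
\bibitem{LS} D. Leung and G. Smith, ``Communicating over adversarial quantum channels using quantum list codes,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{HH} M. Hoshi and T. S. Han, ``Interval algorithm for homophonic coding,'' \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, 2009.
\bibitem{CGSh} A. Chattopadhyay, A. Garg, and S. Sherif, ``Towards stronger counterexamples to the log-approximate-rank conjecture,'' arXiv:2009.02717, 2020.
\bibitem{Shoup} V. Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Math. Comp.}, 1990.
\bibitem{CEMM} R. Cleve, A. Ekert, C. Macchiavello, and M. Mosca, ``Quantum algorithms revisited,'' \emph{Proc. R. Soc. Lond. A}, 1998.
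\bibitem{vD} W. van Dam, ``Quantum oracle interrogation: Getting all information for almost half the price,'' in \emph{Proc. FOCS}, 1998.
\bibitem{ZP} V. V. Zyablov and M. S. Pinsker, ``List concatenated decoding,'' \emph{Probl. Inf. Transm.}, 1981.
\bibitem{AF} R. Alicki and M. Fannes, ``Continuity of quantum conditional information,'' \emph{J. Phys. A}, 2004.
\end{thebibliography}

\appendices
\section{Source Coding Scheme}\label{app:src}
Let $p=p_V^n$, and let $F(v)$ be the probability of the sequences that precede $v$ lexicographically. Set
\begin{align*}
\xi&=\lambda+\lceil\log\ell\rceil+6, & \delta&=\sqrt{n\xi/2}\,\log\frac{\max p_V}{\min p_V},\\
a_0&=\lceil nH+\delta\rceil+\xi, & d&=\lceil2\delta\rceil+2\xi+1 .
\end{align*}
The encoder draws $R$ uniformly from the multiples of $2^{-d}$ in $[0,1)$ and outputs
\[
M=\big\lfloor2^{a_0}\big(F(V)+p(V)R\big)\big\rfloor .
\]
The decoder returns the $v$ whose interval $[F(v),F(v)+p(v))$ contains $2^{-a_0}M$. For rational $p_V$, both steps take polynomial time, working symbol by symbol.

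Call $v$ typical if $|\log p(v)+nH|\le\delta$. By Hoeffding's inequality, $V$ is atypical with probability at most $2\cdot2^{-\xi}$. A typical $v$ satisfies $2^\xi\le2^{a_0}p(v)\le2^{2\delta+\xi+1}$. For such $v$, a decoding error requires $2^{a_0}p(v)R<1$, and hence $R<2^{-\xi}$. The error probability is thus at most $3\cdot2^{-\xi}\le2^{-\lambda-4}/\ell$.

To prove uniformity, view $R$ as the truncation of a uniform real $R^*\in[0,1)$. The output $M^*$ obtained from $R^*$ is exactly uniform. As a function of $R^*$, it has at most $2^{a_0}p(v)+1$ jumps. The event $M\ne M^*$ requires $R^*$ to lie less than $2^{-d}$ to the right of a jump. For typical $v$, this has probability at most $2\cdot2^{-\xi}$. So $\Pr[M\ne M^*]\le4\cdot2^{-\xi}$, and the $L_1$ distance from uniform is at most $8\cdot2^{-\xi}\le2^{-\lambda-3}/\ell$.

Appending fewer than $\nu$ uniform bits makes the length $a$ a multiple of $\nu$ and gives \eqref{eq:a}.

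\section{Proof of Lemma~\ref{lem:guv}}\label{app:guv}
We follow the interpolation argument of \cite{GUV}. For $s\ne0$, the roots of $\Pi_s$ are distinct. Thus $f\bmod\Pi_s$ and $(f(\gamma^js))_{j<t}$ determine each other.

Put $d=Q2^{-\kappa}$, and let $B$ be the set of $s\ne0$ for which the image of $A$ has fewer than $d^t$ elements. Such an image has at most $d^t/2$ elements, since its size is a power of two. Suppose that $|B|\ge2trd$.

There are at most $|B|d^t/2$ points $(s,f(s),\dots,f(\gamma^{t-1}s))$ with $s\in B$ and $f\in A$. Counting monomials gives a nonzero polynomial $I(S,Z_0,\dots,Z_{t-1})$ that vanishes on all of them, with degree at most $|B|/2$ in $S$ and below $d$ in each $Z_j$. For $f\in A$, the polynomial $I(S,f(S),\dots,f(\gamma^{t-1}S))$ has degree below $|B|/2+trd\le|B|$ and vanishes on $B$. It is therefore identically zero.

Choose $\zeta$ in the algebraic closure with $\zeta^{Q-1}=\gamma$. Then $\zeta^{Q^j}=\gamma^j\zeta$, so $\zeta$ has degree at least $r$ over $\F$. It follows that $f\mapsto f(\zeta)$ is injective on $A$, and that $f(\gamma^j\zeta)=f(\zeta)^{Q^j}$.

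Divide $I$ by the highest power of $S-\zeta$ that divides it. The identities above persist, and now $I(\zeta,\cdot)\ne0$. Since $d\le Q$, the polynomial $I(\zeta,Z,Z^Q,\dots,Z^{Q^{t-1}})$ is nonzero and has degree below $Q^t$. But it vanishes at the $|A|\ge Q^t$ points $f(\zeta)$, a contradiction. Hence $|B|/(Q-1)\le4tr2^{-\kappa}$. \qed

\section{Optimal Rate for Short Packets}\label{app:rate}
We prove Theorem~\ref{th:rate}.

\subsection{Achievability}
Fix $0<R<R^*$, and let $m$ be the least multiple of $\mu$ that is at least $n/R$. Take
\[
\lambda=\lceil\sqrt n\,\rceil,\qquad j=\lceil\sqrt{2N+\ell}\,\rceil,
\]
and put $b=j+\lambda+\lceil\log N\rceil+4$ and $D=ka+2b$. By \eqref{eq:a}, for large $n$ we have
\[
N\ge\ell a+2b,\qquad NC_\mu(\theta)\ge D+j .
\]
Let $Y\in\F_2^N$ consist of $2b$ zeros, the messages $M_1,\dots,M_\ell$, and fresh uniform bits. Alice sends $X=\Gamma(Y+G)$, where $\Gamma$ is a uniformly chosen invertible $N\times N$ binary matrix. Bob decodes as in Section~\ref{sec:main}.

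In an ideal experiment, $\Gamma Y$ is uniform on a coset of a subspace $C_\cK$ that depends only on $\Gamma$ and $\cK$. Over the choice of $\Gamma$, the dual $C_\cK^\perp$ is a uniform subspace of dimension $D$. Let $\cE$ be the set of vectors with at most $\theta P$ nonzero packets. The volume bound for Hamming balls gives $|\cE|\le2^{N(1-C_\mu(\theta))}$.

We bound the list size as in \cite{ZP}. A coset of $C_\cK^\perp$ with more than $2^j$ elements of $\cE$ contains $j+1$ affinely independent ones. Any $j$ given linearly independent vectors lie in $C_\cK^\perp$ with probability at most $2^{-j(N-D)}$. So such a coset exists for some $\cK$ with probability at most
\[
2^\ell|\cE|^{j+1}2^{-j(N-D)}\le2^{\ell+N-j^2}\le2^{-N}.
\]
For every other $\Gamma$, Lemma~\ref{lem:list} applies with $L=2^j$ and $\eta=N2^{-b}$. This gives \eqref{eq:goal}, so both error and leakage are at most $2^{-\lambda}$.

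\subsection{Converse}
Fano's inequality gives $N\ge\ell nH-o(n)$. In particular, $P\to\infty$.

Fix $0<\theta'<\min\{\theta,1-2^{-\mu}\}$. Define a distribution on $\F_2^\mu$ by $\pi(0)=1-\theta'$ and $\pi(y)=\theta'/(2^\mu-1)$ for $y\ne0$. Let $\ket{\phi_x}=\sum_y\sqrt{\pi(y)}\,\chi_y(x)\ket y$. If $x^{(1)},\dots,x^{(P)}$ are the packets of a word $x$, then
\begin{equation}\label{eq:prod}
\bigotimes_{i=1}^P\ket{\phi_{x^{(i)}}}=\sum_e\sqrt{\pi^P(e)}\,\chi_e(x)\ket e .
\end{equation}

Eve can prepare the normalized restriction of this sum to those $e$ with at most $\theta P$ nonzero packets, as in \cite{vD}. She first prepares it without the signs. Controlled on $e$, she then queries each position $i$ with $e^{(i)}\ne0$, placing the answer register in the Hadamard basis state indexed by $e^{(i)}$, and uncomputes the query registers. Unused queries take the Hadamard state indexed by zero.

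The squared overlap of her state with \eqref{eq:prod} is $\Pr[\mathrm{Bin}(P,\theta')\le\theta P]$. This does not depend on $x$ and tends to one. Hence a system $E=E_1\cdots E_P$ in the state \eqref{eq:prod} satisfies $\|\rho_{V_\cK E}-\rho_{V_\cK}\otimes\rho_E\|_1\to0$ for $|\cK|=k$.

The Alicki--Fannes inequality \cite{AF} states that, if $\epsilon=\|\rho_{AB}-\sigma_{AB}\|_1<1$, then
\begin{equation}\label{eq:af}
|H(A|B)_\rho-H(A|B)_\sigma|\le4\epsilon\log\dim A+2h_2(\epsilon).
\end{equation}
Using \eqref{eq:af}, the fact that $X$ is classical, strong subadditivity and Fano's inequality, we obtain
\begin{align*}
knH-o(n)&\le H(V_\cK|E)\le H(X|E)+H(V_\cK|X)\\
&\le\sum_{i=1}^PH(X^{(i)}|E_i)+o(n).
\end{align*}

Each summand is a concave function of the law of $X^{(i)}$. It is also invariant under translations of that law, because a translation acts on $\ket{\phi_x}$ by a diagonal unitary. So it is largest for the uniform law. In that case $E_i$ has the state $\mathrm{diag}(\pi)$, and the summand equals $\mu-H(\pi)=\mu C_\mu(\theta')$.

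Thus $knH\le NC_\mu(\theta')+o(n)$. Letting $\theta'$ increase to $\min\{\theta,1-2^{-\mu}\}$ completes the proof, since $C_\mu(1-2^{-\mu})=0$. \qed

\end{document}
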